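\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}

\title{A Cauchy--Lipschitz Theory for Diffusions\\ Driven by the Kantorovich Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

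\begin{document}
\maketitle

\begin{abstract}
Gradient descent for the Wasserstein-2 loss leads to a distribution-dependent equation whose drift contains the optimal transport map from the current law to the data distribution. This map can be discontinuous in the state and is not Lipschitz in the law. We prove that it is nevertheless Lipschitz in both arguments along a diffusion, after integration in time. For bounded data, the constant is governed by the Gaussian width of the support, and this dependence is sharp. It follows that every stochastic differential equation with additive noise, whose drift is a Lipschitz function of the state and the transport map, has a unique strong solution. This holds in every dimension, for every square-integrable initial law and every sub-Gaussian data distribution, with no monotonicity, convexity or density assumption. For bounded data, solutions depend on the initial condition in a Lipschitz way, and a particle Euler scheme converges at the rate known for Lipschitz coefficients, which is optimal in dimension at least five. For the Wasserstein-2 loss, the noiseless gradient flow is recovered as the noise vanishes.
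\end{abstract}

\section{Introduction}
Many generative models carry an initial law $\mu_0$ on $\R^d$ toward a data distribution $\mud$ by a differential equation. Huang and Malik \cite{HM24} use gradient descent for the Wasserstein-2 loss $\frac12W_2^2(\cdot,\mud)$, which gives the distribution-dependent ordinary differential equation (ODE)
\begin{equation}\label{ODE}
dY_t=-\nabla\phi_{\mu^{Y_t}}^{\mud}(Y_t)\,dt=\big(\bt_{\mu^{Y_t}}(Y_t)-Y_t\big)\,dt .
\end{equation}
Here $\mu^{Y_t}$ is the law of $Y_t$, while $\phi_\mu^{\mud}$ and $\bt_\mu$ are the Kantorovich potential and the optimal transport map from $\mu$ to $\mud$. They point out that McKean--Vlasov theory does not apply to \eqref{ODE}, since too little is known about the regularity of $(y,\mu)\mapsto\nabla\phi_\mu^{\mud}(y)$. They avoid the difficulty by exhibiting a solution: if $\mu_0$ has a density, a time change of the geodesic from $\mu_0$ to $\mud$ solves the equation; see also \cite{Ley19}.

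This formula is lost in general once we inject noise or add a guidance term. It also gives no stability: arbitrarily close initial laws can be driven a fixed distance apart (Remark~\ref{rem:obstacles}). The purpose of this paper is to find the missing regularity. We use it to solve the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
dY_t=b\big(Y_t,\bt_{\mu^{Y_t}}(Y_t)\big)\,dt+\sigma\,dB_t,\qquad \mu^{Y_0}=\mu_0,
\end{equation}
for every Lipschitz $b:\R^d\times\R^d\to\R^d$ and every $\sigma>0$. The choice $b(y,z)=z-y$ is \eqref{ODE} with noise. Other choices give diffusions that interact through multivariate ranks, and the semigeostrophic equations with viscosity in the dual variables.

Our starting point is the following estimate (Theorem~\ref{thm:reg}). Suppose that $\mud$ has bounded support, of Gaussian width $w$. Let $Y$ be a diffusion with noise $\sigma\,dB$, whose drift is a Lipschitz function plus a bounded process. Let $Y'$ be any continuous adapted process whose laws have densities. Then, for small $h$,
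\begin{equation}\label{headline}
\bigg\|\int_0^h\big|\bt_{\mu^{Y_t}}(Y_t)-\bt_{\mu^{Y'_t}}(Y'_t)\big|\,dt\bigg\|_{L^2}
\le C_0\,\frac{w\sqrt h}{\sigma}\,\Big\|\sup_{t\le h}|Y_t-Y'_t|\Big\|_{L^2},
\end{equation}
where $C_0$ is a universal constant. The data may be discrete, lie on a manifold, or have a disconnected support. The factor $w\sqrt h/\sigma$ cannot be improved (Remark~\ref{rem:sharp}).

The proof has three steps. First, the optimality of $\bt_{\mu^{Y'_t}}$ lets us eliminate this map. What remains is the amount by which one convex function, the potential of $\bt_{\mu^{Y_t}}$, bends on a ball of random radius around $Y_t$. Second, a convex function with bounded slopes bends by $O(r^2)$ on a ball of fixed radius $r$, once the center is averaged against a Gaussian. Third, stopping times carry this bound from fixed radii to adapted nondecreasing radii. We are then free to put the left side of \eqref{headline} itself into the radius, and the estimate closes.

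With \eqref{headline} in hand, we treat \eqref{SDE} as if its coefficients were Lipschitz. Theorem~\ref{thm:main}, our main result, shows by Picard iteration that a unique strong solution exists for every $\mu_0$ with a finite second moment and every sub-Gaussian $\mud$. Uniqueness for the nonlinear Fokker--Planck equation follows (Corollary~\ref{cor:FP}). For bounded data, Theorem~\ref{thm:stab} controls the effect of errors in the initial condition, the drift and the transport plan.

We then discretize time and replace both laws by $N$ samples. Theorem~\ref{thm:Euler} bounds the mean square error by a multiple of $\eps\log(1/\eps)+\eta+N^{-2/d}$ when $d\ge5$, where $\eps$ is the time step and $\eta$ is the tolerance of the transport solver. Finally, for $b(y,z)=z-y$, the solution reaches an $O(\sigma)$ neighborhood of $\mud$ exponentially fast from any initial law, and it follows a time-changed geodesic as $\sigma\downarrow0$ (Theorem~\ref{thm:W2}).

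Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:reg} proves \eqref{headline}. Section~\ref{sec:solve} solves the SDE, Section~\ref{sec:alg} studies the discrete scheme, and Section~\ref{sec:W2} returns to the Wasserstein-2 loss.

\subsection{Related Equations and Results}
If $d=1$, then $\bt_\mu$ is a fixed function of the distribution function of $\mu$. In this case \eqref{SDE} is a rank-based model, for which there is a large literature; see e.g.\ \cite{BT97,Shk12,JR13}. For $d\ge2$, the map $\bt_\mu$ is the vector rank of \cite{CGHH17}. The closest earlier work that we know is that of Berman and \"Onnheim \cite{BO18}. They obtain well-posedness and propagation of chaos for a drift of the form $-\bt_\mu$, with a target that is uniform on a convex body. For that sign, the equation is the gradient flow of a geodesically convex functional. Equation \eqref{ODE} has the opposite sign, and \eqref{SDE} need not be a gradient flow at all.

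If $b(y,z)=\mathsf J(y-z)$ for a suitable antisymmetric matrix $\mathsf J$, and $\sigma=0$, we obtain the dual semigeostrophic equations. Weak solutions exist \cite{BB98}, and the uniqueness results of \cite{Loe06,FT17} require a regular solution. Our results concern $\sigma>0$ only, but they need no regularity of the solution or of the fluid domain.

That noise restores uniqueness for discontinuous drifts is classical \cite{Ver81}, and \eqref{headline} resembles Davie's estimate for a fixed bounded function along Brownian paths \cite{Dav07}. General results for McKean--Vlasov equations with irregular drifts, such as \cite{Lac18,RZ21}, assume Lipschitz dependence on the law in (weighted) total variation. The transport map violates this assumption already for two data points.

For a fixed regular source, optimal maps are H\"older continuous in the target \cite{DM23}. The preprint \cite{OAI26} identifies the sharp exponent as $1/3$ for uniform sources on convex bodies. H\"older estimates do not give uniqueness for a differential equation. Loeper \cite{Loe05} bounds the time derivative of the map, as a measure, along curves with bounded velocity and density.

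We borrow several ideas. The use of the duality gap in Proposition~\ref{prop:master} adapts the stability argument for Lipschitz transport maps in \cite{Gig11,LN21}. The principle that a convex function can bend strongly only on a small set is used in \cite{CDM25}. Lemma~\ref{lem:occ} relies on the moment argument of Khasminskii \cite{Kha59}. Section~\ref{sec:alg} uses Sznitman's coupling \cite{Szn91} and Minty's parametrization of monotone graphs \cite{Min62}.

\subsection{Notation}
Let $\Pc_2$ be the set of probability measures on $\R^d$ with $m_2(\mu):=\int|y|^2d\mu<\infty$, endowed with the distance $W_2$. Let $\Pc_2^r$ (resp.\ $\Pc_2^+$) consist of the elements that are absolutely continuous with respect to (resp.\ equivalent to) the Lebesgue measure. We work on a filtered probability space $(\Omega,\Fc,(\Fc_t),\P)$ that satisfies the usual conditions and carries a $d$-dimensional $(\Fc_t)$-Brownian motion $B$. The norm of $L^2(\P)$ is $\|\cdot\|$, and $G$ denotes a standard Gaussian vector.

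The Legendre transform of $u$ is $u^*$. For a nonempty compact convex set $K$, put
\[
s_K(x):=\max_{z\in K}x\cdot z,\qquad w(K):=\E\,s_K(G).
\]
The Gaussian width $w(K)$ is at least $\operatorname{diam}(K)/3$. It is at most $R\sqrt d$ if $K$ lies in a ball of radius $R$, and at most $R\sqrt{2\log n}$ if $K$ is the convex hull of $n$ points in such a ball. If $\mud$ has bounded support, $w$ denotes the width of its convex hull.

We write $Z\preceq\mud$ if $\E g(Z)\le\int g\,d\mud$ for all convex $g:\R^d\to\R$. By monotone convergence, the inequality extends to lower semicontinuous convex $g$ with values in $[0,\infty]$.

\section{Preliminaries}\label{sec:prelim}
Let $\mu\in\Pc_2^r$. By Brenier's theorem \cite[Theorem 2.12]{Vil03}, the optimal plan from $\mu$ to $\mud$ is unique and is induced by the gradient $\bt_\mu$ of a convex function $u_\mu$. Up to $\mu$-null sets, no other gradient of a convex function pushes $\mu$ to $\mud$. The Kantorovich potential is $\frac12|y|^2-u_\mu(y)$. A coupling of $\mu,\nu\in\Pc_2$ is optimal exactly when it attains
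\begin{equation}\label{corr}
\Cc(\mu,\nu):=\max_{X\sim\mu,\,Z\sim\nu}\E[X\cdot Z]=\tfrac12\big(m_2(\mu)+m_2(\nu)-W_2^2(\mu,\nu)\big).
\end{equation}
Gluing two couplings shows that
\begin{equation}\label{corrLip}
|\Cc(\mu,\nu)-\Cc(\mu,\nu')|\le m_2(\mu)^{1/2}\,W_2(\nu,\nu').
\end{equation}

If $\mu\in\Pc_2^+$, then $u_\mu$ is finite on $\R^d$, and it is unique under the normalization $u_\mu(0)=0$. We then define $\bt_\mu(y)$ at every $y$ as the element of least norm in $\partial u_\mu(y)$.

\begin{lemma}\label{lem:cont}
If $\mu_n\to\mu$ in $\Pc_2^+$, then $u_{\mu_n}\to u_\mu$ locally uniformly. The map $(\mu,y)\mapsto\bt_\mu(y)$ is Borel on $\Pc_2^+\times\R^d$, and it is continuous at $(\mu,y)$ if $u_\mu$ is differentiable at $y$.
\end{lemma}

\begin{proof}
The subgradients of $u_{\mu_n}$ are locally bounded, uniformly in $n$. Otherwise, along a subsequence, there are $y_n\to y$ and $z_n\in\partial u_{\mu_n}(y_n)$ with $|z_n|\to\infty$ and $z_n/|z_n|\to e$. By monotonicity, $|\bt_{\mu_n}|\ge|z_n|/8$ on the open unit ball centered at $y+2e$, for large $n$. The $\mu_n$-mass of this ball stays bounded away from zero, which contradicts $(\bt_{\mu_n})_\#\mu_n=\mud$.

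Let $u$ be a locally uniform limit of a subsequence. Subgradients converge along any sequence of points that tends to a differentiability point of $u$. Hence $(\nabla u)_\#\mu=\mud$, and $u=u_\mu$. This proves the first and the last assertion. Finally, $\bt_\mu(y)$ is the pointwise limit of the gradients of the Moreau envelopes of $u_\mu$, which are continuous in $(\mu,y)$.
\end{proof}

\subsection{Problem Formulation}
Throughout the paper, $\sigma>0$, and there are $L,\alpha>0$ such that
\begin{equation}\label{assume}
|b(y,z)-b(y',z')|\le L\big(|y-y'|+|z-z'|\big),\qquad \int e^{\alpha|z|^2}d\mud(z)<\infty .
\end{equation}
Fix $z_0$ in the support of $\mud$ and write
\[
a(y):=b(y,z_0)=\mathsf Ay+a_1(y),
\]
where $\mathsf A$ is a matrix of operator norm at most $L$ and $a_1$ is $\ell$-Lipschitz. We can always take $\mathsf A=0$ and $\ell=L$. If $a$ is affine, as in \eqref{ODE}, we can take $\ell=0$. The only purpose of this splitting is to track the dependence on $d$.

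\begin{definition}\label{def:sol}
A continuous adapted process $Y$ with $Y_0\in L^2$ is a solution to \eqref{SDE} if $\mu^{Y_t}\in\Pc_2^r$ for a.e.\ $t$ and there is a progressively measurable process $Z$ such that $Z_t=\bt_{\mu^{Y_t}}(Y_t)$ a.s.\ for a.e.\ $t$, and
\[
Y_t=Y_0+\int_0^tb(Y_s,Z_s)\,ds+\sigma B_t\qquad\forall t\ge0 .
\]
\end{definition}

Our regularity estimate holds along a larger class of processes.

\begin{definition}\label{def:adm}
A continuous adapted process $Y$ is admissible if $Y_0\in L^2$ and
\[
dY_t=\big(a(Y_t)+\beta_t\big)\,dt+\sigma\,dB_t,
\]
where $\beta$ is progressively measurable and $\operatorname{ess\,sup}_t\E\,e^{\alpha'|\beta_t|^2}<\infty$ for some $\alpha'>0$.
\end{definition}

\begin{remark}\label{rem:adm}
Let $Y$ be admissible. Gronwall's inequality gives $\|\sup_{t\le T}|Y_t|\|<\infty$, so $t\mapsto\mu^{Y_t}$ is continuous. By Jensen's inequality, Novikov's condition holds on short intervals, and an equivalent change of measure removes $\beta$. Given $Y_0$, another one removes $a$; see \cite[Corollaries 3.5.14 and 3.5.16]{KS91}. Hence $\mu^{Y_t}\in\Pc_2^+$ for all $t>0$. By Lemma~\ref{lem:cont},
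\[
Z_t:=\bt_{\mu^{Y_t}}(Y_t),\quad t>0,
\]
is progressively measurable. We call it the \emph{destination} of $Y$.

If $U$ is progressively measurable and $U_t\sim\mud$ for a.e.\ $t$, then the solution of
\begin{equation}\label{controlled}
dY_t=b(Y_t,U_t)\,dt+\sigma\,dB_t,\qquad Y_0\in L^2,
\end{equation}
is admissible, with $|\beta_t|\le L|U_t-z_0|$. In particular, solutions to \eqref{SDE} are admissible.
\end{remark}

\begin{remark}\label{rem:obstacles}
Two data points already show the obstacles. Let $d=2$ and $\mud=\frac12(\delta_{e_2}+\delta_{-e_2})$. Then $\bt_\mu(y)=\operatorname{sign}(y_2-m)\,e_2$, where $m$ is a median of $y_2$ under $\mu$.
\begin{itemize}
\item[(a)] Translating a Gaussian law by $\eps e_2$ changes it by $O(\eps)$ in both $W_2$ and total variation. The map changes by order $\eps^{1/p}$ in $L^p_{\rm loc}$, and by $2$ in $L^\infty$.
\item[(b)] Let $\mu^s$ be uniform on the two discs of radius $\eps/2$ centered at $\pm(1,s)$. As $\eps\downarrow0$, the laws $\mu^{\eps}$ and $\mu^{-\eps}$ have the same limit. At time $t>0$, the corresponding solutions of \eqref{ODE} concentrate at $\pm(e^{-t},1-e^{-t})$ and at $\pm(e^{-t},e^{-t}-1)$, respectively. Thus the flow of \eqref{ODE} has no modulus of continuity.
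\item[(c)] The curve $(\mu^s)_{|s|\le\eps}$ is a geodesic of length $2\eps$ with constant entropy. At its midpoint, $\frac12W_2^2(\cdot,\mud)$ exceeds its value at the endpoints by at least $(\eps-\eps^2)/2$. Hence this loss is not $\lambda$-geodesically convex for any $\lambda\in\R$, even after an entropy is added. The contraction theory of \cite{AGS08} therefore does not apply.
\end{itemize}
\end{remark}

\section{Regularity of the Transport Map along Diffusions}\label{sec:reg}
We first bound the bending of a convex function, in all directions at once, by a Gaussian average.

\begin{lemma}\label{lem:bend}
Let $K$ be compact and convex. Let $v:\R^d\to\R$ be convex, with $v(y+x)-v(y)\le s_K(x)$ for all $x,y$. For $r\ge0$, define
\[
F^r(y):=2\,\E\big[v\big(y+\sqrt{\pi/2}\;rG\big)-v(y)\big].
\]
Then $F^r$ is nonnegative and nondecreasing in $r$, and
\begin{align}
v(y+x)-v(y)-z\cdot x&\le F^{|x|}(y)&&\forall x,y\in\R^d,\ z\in\partial v(y),\label{bend1}\\
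\E\,F^r(y+\sqrt s\,G)&\le\frac{\pi\,w(K)\,r^2}{2\sqrt s}&&\forall y\in\R^d,\ s>0.\label{bend2}
\end{align}
\end{lemma}

\begin{proof}
The function $\Psi(t):=\E\,v(y+tG)$ is convex and even, so it is nondecreasing on $[0,\infty)$. This gives the first assertion.

Let $g(x)$ be the left side of \eqref{bend1}. It is convex and nonnegative. Write $x=re$ with $|e|=1$. Since $\E[G\mid G\cdot e>0]=\sqrt{2/\pi}\,e$, Jensen's inequality gives
\[
F^r(y)=2\,\E\,g\big(\sqrt{\pi/2}\;rG\big)\ge\E\big[g\big(\sqrt{\pi/2}\;rG\big)\,\big|\,G\cdot e>0\big]\ge g(x).
\]

Finally, the assumption on $v$ gives $\Psi(t')-\Psi(t)\le(t'-t)w(K)$ for $t'\ge t$. The left side of \eqref{bend2} equals $2\big(\Psi(\sqrt{s+\pi r^2/2})-\Psi(\sqrt s)\big)$, and $\sqrt{s+\pi r^2/2}-\sqrt s\le\pi r^2/(4\sqrt s)$.
\end{proof}

For the rest of this section, $Y$ is admissible and $I=[t_0,t_1]\subset[0,\infty)$ has length
\begin{equation}\label{short}
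h\le h_0:=\min\Big\{\frac1{4L},\frac1{10\,\ell\sqrt d}\Big\}.
\end{equation}
We use the stopping time
\[
\varsigma:=\inf\Big\{t\ge t_0:\int_{t_0}^t|\beta_s|^2ds>\frac{\sigma^2}{12}\Big\}\wedge t_1 .
\]

\begin{lemma}\label{lem:occ}
Let $(t,y)\mapsto f_t(y)$ be nonnegative and Borel, with $\E f_t(y+\sqrt s\,G)\le c/\sqrt s$ for all $t,y$ and $s>0$. For every stopping time $\tau$ with values in $I$,
\[
\E\bigg[\int_{\tau\wedge\varsigma}^{\varsigma}f_t(Y_t)\,dt\,\bigg|\,\Fc_\tau\bigg]\le\frac{6c\sqrt h}{\sigma}.
\]
\end{lemma}

\begin{proof}
Let $m$ solve $\dot m_t=a(m_t)$ for $t\ge\tau$, with $m_\tau=Y_\tau$. This path is $\Fc_\tau$-measurable. The difference $\xi:=Y-m$ satisfies
\[
d\xi_t=(\mathsf A\xi_t+\gamma_t)\,dt+\sigma\,dB_t,\qquad\xi_\tau=0,\qquad|\gamma_t|\le|\beta_t|+\ell|\xi_t|.
\]
Let $\tau_n:=\inf\{t\ge\tau:|\xi_t|\ge n\}\wedge(\varsigma\vee\tau)$. Then $\int_\tau^{\tau_n}|\gamma_t|^2dt$ is bounded. By Girsanov's theorem, there is $\Q\sim\P$, equal to $\P$ on $\Fc_\tau$, under which $\tilde B:=B+\sigma^{-1}\int\gamma\one_{[\tau,\tau_n]}dt$ is a Brownian motion. We have $d\P/d\Q=\mathcal E(M)_{t_1}$, the stochastic exponential of $M:=\sigma^{-1}\int\gamma\one_{[\tau,\tau_n]}\cdot d\tilde B$. On $[\tau,\tau_n]$, the process $\xi$ coincides with
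\[
\zeta_t:=\sigma\int_\tau^te^{(t-s)\mathsf A}\,d\tilde B_s .
\]

Put $S_t:=\int_t^{t_1}f_s(m_s+\zeta_s)\,ds$, and let $\tau'\in[\tau,t_1]$ be a stopping time. Under $\Q$ and given $\Fc_{\tau'}$, the vector $\zeta_{\tau'+s}$ is Gaussian. For $s\le h$, the eigenvalues of its covariance lie between $e^{-1/2}\sigma^2s$ and $e^{1/2}\sigma^2s$. It is therefore the sum of $e^{-1/4}\sigma\sqrt s\,G$ and an independent vector, and
\[
\E_\Q[S_{\tau'}\mid\Fc_{\tau'}]\le\int_0^h\frac{c\,e^{1/4}}{\sigma\sqrt s}\,ds\le k:=\frac{3c\sqrt h}{\sigma}.
\]
Since $S_\tau^2=2\int_\tau^{t_1}f_t(m_t+\zeta_t)S_t\,dt$, using this bound twice yields $\E_\Q[S_\tau^2\mid\Fc_\tau]\le2k^2$.

Next, $6\langle M\rangle_{t_1}\le1+12\ell^2\sigma^{-2}\int_\tau^{t_1}|\zeta_t|^2dt$. Apply Jensen's inequality in time and bound the covariance of $\zeta_t$ by $2\sigma^2h$. With \eqref{short}, we get
\[
\E_\Q\big[e^{6\langle M\rangle_{t_1}}\,\big|\,\Fc_\tau\big]\le e\,(1-48\ell^2h^2)^{-d/2}\le e\,(0.52)^{-1/2}<4 .
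\]
As $\mathcal E(M)^2=\mathcal E(4M)^{1/2}e^{3\langle M\rangle}$, the Cauchy--Schwarz inequality gives $\E_\Q[\mathcal E(M)_{t_1}^2\mid\Fc_\tau]\le2$. Consequently,
\[
\E\bigg[\int_\tau^{\tau_n}f_t(Y_t)\,dt\,\bigg|\,\Fc_\tau\bigg]\le\E_\Q\big[\mathcal E(M)_{t_1}S_\tau\,\big|\,\Fc_\tau\big]\le2k .
\]
Let $n\to\infty$.
\end{proof}

Let $K$ be a compact convex set with $\mud(K)>0$. The reader interested in bounded data may take the convex hull of the support. For $t>0$, write $u_t:=u_{\mu^{Y_t}}$ and truncate its slopes by
\[
v_t(y):=\inf_{x\in\R^d}\{u_t(x)+s_K(y-x)\}.
\]
The definition gives
\begin{equation}\label{trunc}
y\cdot z-u_t^*(z)\le v_t(y)\le u_t(y)\qquad\forall y\in\R^d,\ z\in K .
\end{equation}
Since $u_t^*$ is finite $\mud$-a.e., $v_t$ is finite. It satisfies the assumptions of Lemma~\ref{lem:bend}. It is jointly Borel in $(t,y)$, by Lemma~\ref{lem:cont} and because the infimum can be taken over rational points. Let $F_t^r$ be the function that Lemma~\ref{lem:bend} associates with $v_t$. We now let the radius be random.

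\begin{lemma}\label{lem:radius}
Let $\rho$ be a nonnegative, nondecreasing, right-continuous adapted process on $I$. Then
\[
\E\int_{t_0}^{\varsigma}F_t^{2\rho_t}(Y_t)\,dt\le\kappa\,\|\rho_{t_1}\|^2,\qquad\kappa:=\frac{64\pi\,w(K)\sqrt h}{\sigma}.
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $\tau_j:=\inf\{t\in I:\rho_t>2^j\}\wedge t_1$. If $2^j<\rho_t\le2^{j+1}$, then $t\ge\tau_j$ and $F_t^{2\rho_t}\le F_t^{2^{j+2}}$. Also, $F^0_t=0$. By \eqref{bend2} and Lemma~\ref{lem:occ}, the expectation is at most
\[
\sum_j\E\bigg[\one_{\{\tau_j<t_1\}}\int_{\tau_j\wedge\varsigma}^{\varsigma}F_t^{2^{j+2}}(Y_t)\,dt\bigg]
\le\frac{48\pi\,w(K)\sqrt h}{\sigma}\sum_j4^j\,\P(\rho_{t_1}>2^j).
\]
It remains to note that $\sum_{j:\,2^j<r}4^j\le\frac43r^2$.
\end{proof}

We shall compare $Y$ and its destination $Z$ with processes that need no regularity and need not be optimally coupled.

\begin{definition}\label{def:pair}
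A comparison pair is a progressively measurable process $(Y',Z')$ such that $Y'_t\in L^2$ and $Z'_t\preceq\mud$ for a.e.\ $t$. Its defect is
\[
\delta_t:=\big(\E[Y'_t\cdot(Z_t-Z'_t)]\big)^+ .
\]
\end{definition}

Since $Z_t\sim\mud$, we have $\E[Y'_t\cdot Z_t]\le\Cc(\mu^{Y'_t},\mud)$. Hence, if $Z'_t\sim\mud$, then \eqref{corr} gives
\begin{equation}\label{excess}
2\delta_t\le\|Y'_t-Z'_t\|^2-W_2^2(\mu^{Y'_t},\mud).
\end{equation}
In particular, the defect vanishes if $Z'_t=\bt_{\mu^{Y'_t}}(Y'_t)$.

\begin{proposition}\label{prop:master}
Let $(Y',Z')$ be a comparison pair. Let $D$ be a nondecreasing, right-continuous adapted process with $|Y_t-Y'_t|\le D_t$ on $I$ and $D_{t_1}\in L^2$. Put
\[
H_t:=\{Z_t\in K,\ Z'_t\in K,\ t\le\varsigma\},\qquad V^{\rm out}:=\int_I|Z_t-Z'_t|\one_{H_t^c}\,dt .
\]
Then, with $C_0:=512\pi$ and $\Lambda:=C_0\,w(K)\sqrt h/\sigma$,
\[
\bigg\|\int_I|Z_t-Z'_t|\,dt\bigg\|\le\Lambda\|D_{t_1}\|+2\Big(\Lambda\int_I\delta_t\,dt\Big)^{1/2}+3\|V^{\rm out}\| .
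\]
\end{proposition}

\begin{proof}
Let $V_t:=\int_{t_0}^t|Z_s-Z'_s|\one_{H_s}ds$. It is square integrable, because $\|Z'_s\|\le\|Z_s\|=m_2(\mud)^{1/2}$. If $w(K)=0$, then $K$ is a point and $V=0$. So assume $w(K)>0$, and set
\[
\theta:=\frac1{8\kappa}=\frac1\Lambda,\qquad\rho_t:=D_t+\theta V_t .
\]

{\it Step 1: a bound at a fixed time.} Fix $t\in I$ with $t>0$ and $Z'_t\preceq\mud$, and omit it from the notation. Define
\[
g:=u^*(Z')-u^*(Z)-Y'\cdot(Z'-Z).
\]
We have $u^*\ge-u(0)=0$ and $u^*(Z)=Y\cdot Z-u(Y)$. The latter is integrable, since $u$ has an affine minorant. Thus $0\le\E u^*(Z')\le\E u^*(Z)<\infty$, and $\E g\le\delta$.

On $H$, \eqref{trunc} shows that $v(Y)=Y\cdot Z-u^*(Z)$ and $Z\in\partial v(Y)$. Choose $x$ with $|x|=2\rho$ and $x\cdot(Z'-Z)=2\rho|Z'-Z|$. By \eqref{bend1}, and by \eqref{trunc} with $z=Z'$,
\[
F^{2\rho}(Y)\ge v(Y+x)-v(Y)-Z\cdot x\ge(x+Y-Y')\cdot(Z'-Z)-g\ge\rho|Z'-Z|-g .
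\]
On $H^c$, we use only $Y\in\partial u^*(Z)$. It gives $g\ge(Y-Y')\cdot(Z'-Z)\ge-D|Z'-Z|$. The two cases combine into
\[
\rho|Z'-Z|\one_H\le F^{2\rho}(Y)\one_{\{t\le\varsigma\}}+g+D|Z'-Z|\one_{H^c}.
\]

{\it Step 2: integration in time.} Integrate this over $I$ and take expectations. The left side becomes $\E\int_I\rho_t\,dV_t\ge\frac\theta2\|V_{t_1}\|^2$. By Lemma~\ref{lem:radius},
\[
\frac\theta2\|V_{t_1}\|^2\le2\kappa\|D_{t_1}\|^2+2\kappa\theta^2\|V_{t_1}\|^2+\int_I\delta_t\,dt+\|D_{t_1}\|\,\|V^{\rm out}\| .
\]
Since $2\kappa\theta^2=\theta/4$, the second term on the right can be absorbed. Multiplying by $4\Lambda$, we find
\[
\|V_{t_1}\|^2\le\big(\Lambda\|D_{t_1}\|+2\|V^{\rm out}\|\big)^2+4\Lambda\int_I\delta_t\,dt .
\]
The claim follows, because $\int_I|Z_t-Z'_t|\,dt=V_{t_1}+V^{\rm out}$.
\end{proof}

For bounded data there is nothing to truncate.

\begin{theorem}\label{thm:reg}
Suppose that $\mud$ has bounded support, that $h\le h_0$, and that $\int_I|\beta_t|^2dt\le\sigma^2/12$ a.s. For $(Y',Z')$ and $D$ as in Proposition~\ref{prop:master},
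\[
\bigg\|\int_I\big|\bt_{\mu^{Y_t}}(Y_t)-Z'_t\big|\,dt\bigg\|\le\Lambda\|D_{t_1}\|+2\Big(\Lambda\int_I\delta_t\,dt\Big)^{1/2},\qquad\Lambda=C_0\frac{w\sqrt h}{\sigma}.
\]
In particular, \eqref{headline} holds.
\end{theorem}

\begin{proof}
Let $K$ be the convex hull of the support. Testing $Z'_t\preceq\mud$ with $\operatorname{dist}(\cdot,K)$ shows that $Z'_t\in K$ a.s. Also, $\varsigma=t_1$. Hence $V^{\rm out}=0$. For \eqref{headline}, take $D_t=\sup_{s\le t}|Y_s-Y'_s|$ and use \eqref{excess}.
\end{proof}

\begin{remark}\label{rem:sharp}
The constant $\Lambda$ is sharp up to the value of $C_0$. Let $d\ge2$, $\mud=\frac1d\sum_i\delta_{e_i}$, $Y=\sigma B$, and $Y'_t=Y_t-\eps Z_t$, so that we can take $D=\eps$. The laws of $Y_t$ and $Y'_t$ have densities and are invariant under permutations of the coordinates. Both transport maps are therefore the gradient of $y\mapsto\max_iy_i$. The two destinations differ, by $\sqrt2$, exactly when the two largest coordinates of $Y_t$ are within $\eps$. If $\varphi$ and $\Phi$ are the standard normal density and distribution function, this event has probability
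\[
1-d\int_\R\varphi\Big(x+\frac{\eps}{\sigma\sqrt t}\Big)\Phi(x)^{d-1}dx=\frac{\eps\,w}{\sigma\sqrt t}+o(\eps).
\]
By Fatou's lemma, no constant smaller than $2\sqrt2\,w\sqrt h/\sigma$ can replace $\Lambda$.
\end{remark}

For unbounded data, we truncate at a level that depends on $h$.

\begin{corollary}\label{cor:subg}
There are $c,C>0$, depending only on $b,\sigma,d$ and $\mud$, with the following property. If $Y$ and $Y'$ are both of the form \eqref{controlled}, with destinations $Z$ and $Z'$, and $h\le h_0$, then
\[
\bigg\|\int_I|Z_t-Z'_t|\,dt\bigg\|\le\frac1{4L}\Big\|\sup_{t\in I}|Y_t-Y'_t|\Big\|+Ce^{-c/h}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:master} to the closed ball $K$ with center $z_0$ and radius $R=\sigma/(4LC_0\sqrt{dh})$. Then $\Lambda\le1/(4L)$ and $\delta=0$. Let $\alpha_1:=\alpha/2$ and $C_1:=\int e^{\alpha_1|z-z_0|^2}d\mud<\infty$. On $\{\varsigma<t_1\}$, the average of $|U_t-z_0|^2$ over $I$ exceeds $\sigma^2/(12L^2h)$. By the inequalities of Markov and Jensen,
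\[
\P(H_t^c)\le2C_1e^{-\alpha_1R^2}+C_1e^{-\alpha_1\sigma^2/(12L^2h)} .
\]
Both exponents are constant multiples of $-1/h$. Finally, the inequalities of Minkowski and H\"older give $\|V^{\rm out}\|\le2h\big(\int|z|^4d\mud\big)^{1/4}\sup_t\P(H_t^c)^{1/4}$.
\end{proof}

\section{Solving the SDE \eqref{SDE}}\label{sec:solve}
We pass from short intervals to long ones with an elementary recursion.

\begin{lemma}\label{lem:rec}
Let $p,r,x_1,\dots,x_k\in[0,\infty)$ satisfy $x_i\le p+\sum_{j\le i}(\frac12x_j+r)$ for all $i\le k$. Then $x_k\le2^k(p+2r)$.
\end{lemma}

\begin{proof}
Let $S_i$ be the right side, with $S_0=p$. Then $S_i\le S_{i-1}+\frac12S_i+r$, that is, $S_i+2r\le2(S_{i-1}+2r)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{assume} and $\sigma>0$. For every $\Fc_0$-measurable $\xi\in L^2$, the SDE \eqref{SDE} has exactly one solution $Y$ with $Y_0=\xi$. It is adapted to the augmented filtration of $(\xi,B)$, and its law depends on $\xi$ only through the law of $\xi$. Moreover, $\mu^{Y_t}\in\Pc_2^+$ for all $t>0$.
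\end{theorem}

\begin{proof}
Let $Y^0:=\xi+\sigma B$. Given $Y^n$, put $Z^n_t:=\bt_{\mu^{Y^n_t}}(Y^n_t)$, and let $Y^{n+1}$ solve \eqref{controlled} with $U=Z^n$ and initial value $\xi$. Define
\[
\Delta^{n,m}(t):=\Big\|\sup_{s\le t}|Y^n_s-Y^m_s|\Big\|,\qquad\Delta(t):=\limsup_{n,m\to\infty}\Delta^{n,m}(t).
\]
Since $Z^n_t\sim\mud$, Gronwall's inequality shows that $\Delta(t)<\infty$.

Take $c,C$ from Corollary~\ref{cor:subg}. We claim that $\Delta(t_*)=0$ implies $\Delta(t_*+c)=0$. Let $k$ be so large that $h:=c/k\le h_0$, and put $s_j:=t_*+jh$. For $n,m\ge1$ and $i\le k$, the equations for $Y^{n+1},Y^{m+1}$ and Corollary~\ref{cor:subg} give
\[
\Delta^{n+1,m+1}(s_i)\le\Delta^{n+1,m+1}(t_*)+\sum_{j\le i}\Big(Lh\,\Delta^{n+1,m+1}(s_j)+\tfrac14\Delta^{n,m}(s_j)+LCe^{-k}\Big).
\]
Take upper limits and recall that $Lh\le1/4$. Lemma~\ref{lem:rec} yields $\Delta(t_*+c)\le2LC(2/e)^k$. Letting $k\to\infty$ proves the claim. As $\Delta(0)=0$, we conclude that $\Delta\equiv0$.

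Hence $Y^n$ converges in $L^2$, uniformly on bounded time intervals, to a continuous adapted process $Y$. By Corollary~\ref{cor:subg}, for all $T>0$ and $h\le h_0$,
\[
\limsup_{n,m\to\infty}\E\int_0^T|Z^n_t-Z^m_t|\,dt\le\lceil T/h\rceil\,Ce^{-c/h}.
\]
The right side vanishes as $h\downarrow0$. Thus $Z^n$ converges in $L^1([0,T]\times\Omega)$, for every $T$, to a progressively measurable $Z$, and $dY_t=b(Y_t,Z_t)\,dt+\sigma\,dB_t$.

Along a subsequence, $Z^n_t\to Z_t$ in $L^1$ for a.e.\ $t$. All these variables have law $\mud$, so the convergence also holds in $L^2$. By Remark~\ref{rem:adm}, $\mu^{Y_t}\in\Pc_2^+$ for $t>0$. For a.e.\ $t$,
\[
\|Y_t-Z_t\|=\lim_nW_2(\mu^{Y^n_t},\mud)=W_2(\mu^{Y_t},\mud).
\]
By Brenier's theorem, $Z_t=\bt_{\mu^{Y_t}}(Y_t)$ a.s. So $Y$ is a solution.

If $Y'$ is another solution with $Y'_0=\xi$, the proof of the claim applies to $\|\sup_{s\le t}|Y_s-Y'_s|\|$ in place of $\Delta(t)$, and shows that $Y'=Y$. Finally, each $Y^n$ is a nonanticipative functional of $(\xi,B)$, and this functional depends only on the law of $\xi$. The remaining assertions follow.
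\end{proof}

\begin{corollary}\label{cor:FP}
For every $\mu_0\in\Pc_2$, there is exactly one continuous curve $(\mu_t)_{t\ge0}$ in $\Pc_2$ that starts from $\mu_0$, lies in $\Pc_2^r$ for a.e.\ $t$, and solves
\begin{equation}\label{FP}
\partial_t\mu_t+\operatorname{div}\big(b(\cdot,\bt_{\mu_t})\,\mu_t\big)=\frac{\sigma^2}2\Delta\mu_t
\end{equation}
in the sense of distributions, for a Borel version of $(t,y)\mapsto\bt_{\mu_t}(y)$.
\end{corollary}

\begin{proof}
Existence follows from It\^o's formula. Conversely, the drift of such a curve is integrable with respect to $d\mu_t\,dt$ on bounded time intervals. Under this condition, the superposition principle \cite[Theorem 2.5]{Tre16} gives a solution of the associated martingale problem with marginals $\mu_t$. By L\'evy's characterization, it solves \eqref{SDE} for some Brownian motion. Its law is determined by Theorem~\ref{thm:main}.
\end{proof}

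For example, let $\mud$ be uniform on a bounded open set and let $b(y,z)=\mathsf J(y-z)$. Then Corollary~\ref{cor:FP} gives global existence and uniqueness for the dual semigeostrophic equations with a viscous term. The domain need not be convex or connected, and the initial measure may be singular.

\subsection{Stability}
From now until the end of Section~\ref{sec:alg}, $\mud$ has bounded support. Put
\[
\Gamma:=\max\Big\{4L,\ 10\,\ell\sqrt d,\ \Big(\frac{4C_0Lw}{\sigma}\Big)^2\Big\}.
\]
If $b(\cdot,z_0)$ is affine, then $\Gamma$ depends only on $L$ and $w/\sigma$, and not on the ambient dimension.

\begin{theorem}\label{thm:stab}
Let $Y$ solve \eqref{SDE}. Let $(Y',Z')$ be a comparison pair with defect $\delta$, where $Y'$ is c\`adl\`ag, and define the residual $R$ by
\[
Y'_t=Y_0+\int_0^tb(Y'_s,Z'_s)\,ds+\sigma B_t+R_t .
\]
Then, for every $T>0$,
\[
\Big\|\sup_{t\le T}|Y_t-Y'_t|\Big\|\le2^{\lceil\Gamma T\rceil}\bigg(\Big\|\sup_{t\le T}|R_t|\Big\|+2\Big(L\int_0^T\delta_t\,dt\Big)^{1/2}\bigg).
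\]
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Let $D_t:=\sup_{s\le t}|Y_s-Y'_s|$. By Gronwall's inequality, $D_T\in L^2$. Put $k:=\lceil\Gamma T\rceil$ and $h:=T/k\le1/\Gamma$. Since $|\beta_t|\le3Lw$, Theorem~\ref{thm:reg} applies on each interval $[(j-1)h,jh]$, with $\Lambda\le1/(4L)$. Subtracting the two equations, we get for $i\le k$
\[
\|D_{ih}\|\le\Big\|\sup_{t\le T}|R_t|\Big\|+\sum_{j\le i}\bigg((Lh+L\Lambda)\|D_{jh}\|+\Big(L\int_0^T\delta_t\,dt\Big)^{1/2}\bigg).
\]
As $Lh+L\Lambda\le1/2$, Lemma~\ref{lem:rec} finishes the proof.
\end{proof}

Solutions are therefore Lipschitz in the initial condition and $\frac12$-H\"older in the data.

\begin{corollary}\label{cor:data}
Let $Y$ solve \eqref{SDE}, and let $Y'$ solve it with the same $B$ and a sub-Gaussian data distribution $\mud'$. Put $\omega:=W_2(\mud,\mud')$ and $m:=\sup_{t\le T}\|Y'_t\|$. Then
\[
\Big\|\sup_{t\le T}|Y_t-Y'_t|\Big\|\le2^{\lceil\Gamma T\rceil}\Big(\|Y_0-Y'_0\|+LT\omega+\sqrt{8LTm\,\omega}\Big).
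\]
In particular, two solutions of \eqref{FP} with the same data satisfy $W_2(\mu_t,\mu'_t)\le2^{\lceil\Gamma t\rceil}W_2(\mu_0,\mu'_0)$.
\end{corollary}

\begin{proof}
Let $\bar Z_t\sim\mud'$ be the destination of $Y'_t$. Enlarge $\Fc_0$ by an independent uniform variable $\chi$. There is a Borel map $\Theta$ such that $\bar Z_t$ and $Z'_t:=\Theta(\bar Z_t,\chi)$ form an optimal coupling of $\mud'$ and $\mud$, for every $t>0$. The residual of $(Y',Z')$ has norm at most $\|Y_0-Y'_0\|+LT\omega$. By \eqref{corrLip},
\[
\E[Y'_t\cdot(Z_t-Z'_t)]\le\Cc(\mu^{Y'_t},\mud)-\Cc(\mu^{Y'_t},\mud')+\E[Y'_t\cdot(\bar Z_t-Z'_t)]\le2m\omega .
\]
Now apply Theorem~\ref{thm:stab}. For the last assertion, couple the initial values optimally.
\end{proof}

\section{An Euler Scheme with Particles}\label{sec:alg}
In practice, both the current law and $\mud$ are represented by samples, and transport problems are solved approximately. Fix $N\ge1$, a time step $0<\eps\le1/2$, and a tolerance $\eta\ge0$.

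Let $\xi^1,\dots,\xi^N\sim\mu_0$ and Brownian motions $B^1,\dots,B^N$ be independent. For each $n\ge0$, let $x_n^1,\dots,x_n^N$ be independent samples from $\mud$. The family of all these batches is independent of $(\xi^i,B^i)_{i\le N}$. Different batches may depend on each other in any way. Thus we may reuse one data set or draw a new batch at every step.

Start from $X_0^i:=\xi^i$. At step $n$, choose a doubly stochastic matrix $P_n$, as a Borel function of the particles and the batch, whose cost
\[
\frac1N\sum_{i,j}P_n^{ij}\,|X_n^i-x_n^j|^2
\]
is within $\eta$ of the minimum. Then set
\begin{equation}\label{Euler}
z_n^i:=\sum_jP_n^{ij}x_n^j,\qquad X_{n+1}^i:=X_n^i+\eps\,b(X_n^i,z_n^i)+\sigma\big(B^i_{(n+1)\eps}-B^i_{n\eps}\big).
\end{equation}
For $b(y,z)=z-y$, this is a noisy particle version of the forward Euler scheme in \cite{HM24}.

For $t\in[n\eps,(n+1)\eps)$, put $\hat Y^i_t:=X^i_n$ and $\hat Z^i_t:=z^i_n$, and let $\hat\mu_t$ be the empirical measure of $(\hat Y_t^i)_{i\le N}$. Let $Y^i$ be the solution of \eqref{SDE} driven by $(\xi^i,B^i)$, with destination $Z^i$ and laws $\mu_t$. Define
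\[
r_N:=\begin{cases}N^{-1/2},&d\le3,\\ N^{-1/2}\log(1+N),&d=4,\\ N^{-2/d},&d\ge5.\end{cases}
\]
We use the following consequence of \cite[Theorem 1]{FG15}. If $q>4$ and $\lambda_N$ is the empirical measure of $N$ independent samples from a law $\lambda$ on $\R^d$, then
\begin{equation}\label{FG}
\E\,W_2^2(\lambda_N,\lambda)\le C(d,q)\Big(\int|y|^qd\lambda\Big)^{2/q}r_N .
\end{equation}

\begin{theorem}\label{thm:Euler}
Suppose that $\mud$ has bounded support and that $\mu_0$ has a finite moment of order $q>4$. For every $T>0$, there is a constant $C$, independent of $N$, $\eps$ and $\eta$, such that
\[
\frac1N\sum_{i=1}^N\E\sup_{t\le T}|\hat Y^i_t-Y^i_t|^2+\sup_{t\le T}\E\,W_2^2(\hat\mu_t,\mu_t)\le C\Big(\eps\log\frac1\eps+\eta+r_N\Big).
\]
\end{theorem}

\begin{proof}
Let $\iota$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Use the filtration generated by all the $B^i$, with $\iota$, the initial values and all batches included in $\Fc_0$. Then $B^\iota$ is a Brownian motion and $Y^\iota$ solves \eqref{SDE}. Since $P_n$ is doubly stochastic, Jensen's inequality gives $\hat Z^\iota_t\preceq\mud$. We apply Theorem~\ref{thm:stab} to the pair $(\hat Y^\iota,\hat Z^\iota)$, and write $\mathsf D:=\|\sup_{t\le T}|\hat Y^\iota_t-Y^\iota_t|\|$.

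{\it Step 1: the residual.} For $t\in[n\eps,(n+1)\eps)$,
\[
R_t=-(t-n\eps)\,b(X^\iota_n,z^\iota_n)-\sigma(B^\iota_t-B^\iota_{n\eps}).
\]
By the discrete Gronwall inequality, $\|\sup_{t\le T}|\hat Y^\iota_t|\|\le C$. The standard bound for the maximum of $O(1/\eps)$ Brownian oscillations then gives $\|\sup_{t\le T}|R_t|\|^2\le C\eps\log(1/\eps)$.

{\it Step 2: the defect.} Fix $t\in(0,T]$ and omit the time indices. By the choice of $P_n$, every random permutation $\pi$ satisfies
\begin{equation}\label{defect}
\E[\hat Y^\iota\cdot(Z^\iota-\hat Z^\iota)]\le\frac\eta2+\E\,\frac1N\sum_i\hat Y^i\cdot(Z^i-x^{\pi(i)}).
\end{equation}
On an extension of the probability space, choose $\tilde Y^j$ so that $(\tilde Y^j,x^j)_{j\le N}$ is an independent copy of $(Y^i,Z^i)_{i\le N}$. This is possible because the batch is independent of the latter family and $Z^i\sim\mud$. Let $\pi$ be an optimal quadratic matching of the points $Y^i+Z^i$ with the points $\tilde Y^j+x^j$, chosen uniformly in case of ties. Put
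\[
p_i:=Y^i-\tilde Y^{\pi(i)},\qquad q_i:=Z^i-x^{\pi(i)} .
\]
The $q$-th moment of $Y^1_t+Z^1_t$ is bounded on $(0,T]$. Hence \eqref{FG} and the triangle inequality give
\[
\E\,\frac1N\sum_i|p_i+q_i|^2\le Cr_N .
\]
Both samples lie on the graph of the monotone map $\bt_{\mu_t}$, so $p_i\cdot q_i\ge0$. It follows that $|q_i|\le|p_i+q_i|$. We also have $p_i\cdot q_i\le\frac14|p_i+q_i|^2$.

Exchanging the two samples and replacing $\pi$ by $\pi^{-1}$ preserves the joint law. Thus $\E\sum_iY^i\cdot q_i=-\E\sum_i\tilde Y^{\pi(i)}\cdot q_i$, and therefore
\[
\E\,\frac1N\sum_iY^i\cdot q_i=\frac12\,\E\,\frac1N\sum_ip_i\cdot q_i\le Cr_N .
\]
Writing $\hat Y^i=Y^i+(\hat Y^i-Y^i)$ in \eqref{defect}, we obtain $\delta_t\le\eta/2+Cr_N+C\,\mathsf D\sqrt{r_N}$.

{\it Step 3: conclusion.} Theorem~\ref{thm:stab} gives
\[
\mathsf D^2\le C\big(\eps\log(1/\eps)+\eta+r_N+\mathsf D\sqrt{r_N}\big).
\]
As $\mathsf D<\infty$, Young's inequality absorbs the last term. This bounds the first term of the theorem. For the second, compare $\hat\mu_t$ with the empirical measure of $(Y^i_t)_{i\le N}$ and use \eqref{FG} again.
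\end{proof}

\begin{remark}
The rate $r_N$ is the one known for coefficients that are Lipschitz in the state and in $W_2$ \cite{CD18}. It is optimal for $d\ge5$. Indeed, $\mu_t$ has a density for $t>0$. If $c$ is small, any $N$ balls of radius $cN^{-1/d}$ therefore carry at most half of its mass, and so $W_2^2(\hat\mu_t,\mu_t)\ge\frac12c^2N^{-2/d}$.
\end{remark}

\section{Connections to the Gradient Flow for the $W_2$ Loss}\label{sec:W2}
We return to $b(y,z)=z-y$ and to sub-Gaussian data. By Theorem~\ref{thm:main}, the equation
\begin{equation}\label{noisy}
dY_t=-\nabla\phi_{\mu^{Y_t}}^{\mud}(Y_t)\,dt+\sigma\,dB_t
\end{equation}
can be started from any $\mu_0\in\Pc_2$. This includes the singular laws produced by a generator with a low-dimensional latent space, for which the right side of \eqref{ODE} need not be defined. Let $w_0:=\Cc(\mu^G,\mud)$. Then $w_0\le\sqrt{d\,m_2(\mud)}$, and $w_0\le w$ for bounded data.

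\begin{theorem}\label{thm:W2}
Let $Y$ solve \eqref{noisy} with $\mu^{Y_0}=\mu_0\in\Pc_2$, and let $Z$ be its destination.
\begin{itemize}
\item[(i)] For all $t\ge0$, \ $W_2^2(\mu^{Y_t},\mud)\le e^{-2t}W_2^2(\mu_0,\mud)+\sigma^2d/2$.
\item[(ii)] Let $T>0$ and $\vartheta:=\sqrt2\,\sigma w_0e^T$. Then $\|Y_0-Z_T\|^2\le W_2^2(\mu_0,\mud)+\vartheta$, and
\[
\big\|Y_t-e^{-t}Y_0-(1-e^{-t})Z_T\big\|\le\sqrt\vartheta+\sigma\sqrt{d/2}\qquad\forall t\le T .
\]
\item[(iii)] If $\mu_0\in\Pc_2^r$, then $\mu^{Y_t}$ converges in $W_2$, as $\sigma\downarrow0$, to the law of $e^{-t}Y_0+(1-e^{-t})\bt_{\mu_0}(Y_0)$. This is the gradient flow of \cite{HM24}.
\end{itemize}
\end{theorem}

\begin{proof}
For $s>0$, Lemma~\ref{lem:cont} gives $Z_t\to Z_s$ a.s.\ as $t\to s$. The convergence holds in $L^2$, since the laws agree. Let $f(t):=W_2^2(\mu^{Y_t},\mud)$. For $0<s<t$, It\^o's formula gives
\[
f(t)\le\|Y_t-Z_s\|^2=f(s)+\int_s^t\Big(2\,\E[(Y_r-Z_s)\cdot(Z_r-Y_r)]+\sigma^2d\Big)dr .
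\]
The upper right derivative of the continuous function $f$ is thus at most $-2f+\sigma^2d$ on $(0,\infty)$. This proves (i).

For (ii), we use
\begin{equation}\label{duhamel}
e^tY_t=Y_0+\int_0^te^sZ_s\,ds+\sigma\int_0^te^s\,dB_s .
\end{equation}
The function $g(t):=e^t\,\Cc(\mu^{Y_t},\mud)$ is continuous, and equals $\E[e^tY_t\cdot Z_t]$ for $t>0$. For $0<s<t$,
\[
g(t)\ge\E[e^tY_t\cdot Z_s]=g(s)+\int_s^te^r\,\E[Z_r\cdot Z_s]\,dr .
\]
The lower right derivative of $g$ at $s$ is therefore at least $e^sm_2(\mud)$, and $g(T)\ge g(0)+(e^T-1)m_2(\mud)$. On the other hand, multiplying \eqref{duhamel} at time $T$ by $Z_T$ gives
\[
g(T)\le\E[Y_0\cdot Z_T]+\int_0^Te^s\Big(m_2(\mud)-\frac12\|Z_s-Z_T\|^2\Big)ds+\sigma w_0\Big(\frac{e^{2T}-1}2\Big)^{1/2}.
\]
By \eqref{corr}, the two bounds imply
\[
\big(\|Y_0-Z_T\|^2-W_2^2(\mu_0,\mud)\big)+\int_0^Te^s\|Z_s-Z_T\|^2ds\le\vartheta .
\]
Both terms on the left are nonnegative. The first gives the first assertion of (ii). The second gives the other one, because
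\[
Y_t-e^{-t}Y_0-(1-e^{-t})Z_T=\int_0^te^{s-t}(Z_s-Z_T)\,ds+\sigma\int_0^te^{s-t}dB_s .
\]

Finally, the law of $(Y_0,Z_T)$ couples $\mu_0$ and $\mud$ for every $\sigma$. By (ii), each of its limit points as $\sigma\downarrow0$ is an optimal plan. If $\mu_0\in\Pc_2^r$, this plan is unique. The convergence holds in $W_2$ because the marginals are fixed, and (iii) follows from (ii).
\end{proof}

\subsection{Discussion: Can We Remove the Noise?}
The stability results cannot hold for $\sigma=0$. By Remark~\ref{rem:obstacles}(b) and Theorem~\ref{thm:W2}(iii), the Lipschitz constant in Corollary~\ref{cor:data} must blow up as $\sigma\downarrow0$, even for the $W_2$ loss.

For general $b$, existence in the sense of Definition~\ref{def:sol} fails too. Take $d=1$, $b(y,z)=-z$, and $\mu_0=\mud$ uniform on $[-1,1]$. Suppose that a solution with $\sigma=0$ exists for all times. The function $t\mapsto\Cc(\mu^{Y_t},\mud)$ is then Lipschitz and nonnegative. For a.e.\ $s$, it is touched from below at $t=s$ by $t\mapsto\E[Y_tZ_s]$, whose derivative there is $-m_2(\mud)$. So it decreases at a constant positive rate, which is impossible.

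Our results thus leave open the uniqueness of weak solutions to the inviscid semigeostrophic equations. They also do not cover heavy-tailed data: in the proof of Theorem~\ref{thm:main}, the Gaussian tail of $\mud$ is exactly what offsets the growth of the Lipschitz constant. Finally, errors made by neural approximations of the potential or the generator can be placed in the residual of Theorem~\ref{thm:stab}, but we have not shown that training makes them small.

\begin{thebibliography}{99}
\small
\bibitem{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BB98} J.-D.~Benamou and Y.~Brenier, {\it Weak existence for the semigeostrophic equations formulated as a coupled Monge--Amp\`ere/transport problem}, SIAM J. Appl. Math., 58 (1998).
\bibitem{BO18} R.~J.~Berman and M.~\"Onnheim, {\it Propagation of chaos, Wasserstein gradient flows and toric K\"ahler--Einstein metrics}, Anal. PDE, 11 (2018).
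\bibitem{BT97} M.~Bossy and D.~Talay, {\it A stochastic particle method for the McKean--Vlasov and the Burgers equation}, Math. Comp., 66 (1997).
\bibitem{CDM25} G.~Carlier, A.~Delalande, and Q.~M\'erigot, {\it Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math., 25 (2025).
\bibitem{CD18} R.~Carmona and F.~Delarue, {\it Probabilistic Theory of Mean Field Games with Applications I--II}, Springer, 2018.
\bibitem{CGHH17} V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry, {\it Monge--Kantorovich depth, quantiles, ranks and signs}, Ann. Statist., 45 (2017).
\bibitem{Dav07} A.~M.~Davie, {\it Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not., 2007.
\bibitem{DM23} A.~Delalande and Q.~M\'erigot, {\it Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J., 172 (2023).
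\bibitem{FT17} M.~Feldman and A.~Tudorascu, {\it The semi-geostrophic system: weak-strong uniqueness under uniform convexity}, Calc. Var. Partial Differential Equations, 56 (2017).
\bibitem{FG15} N.~Fournier and A.~Guillin, {\it On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015).
\bibitem{Gig11} N.~Gigli, {\it On H\"older continuity-in-time of the optimal transport map towards measures along a curve}, Proc. Edinb. Math. Soc., 54 (2011).
\bibitem{HM24} Y.-J.~Huang and Z.~Malik, {\it Generative modeling by minimizing the Wasserstein-2 loss}, arXiv:2406.13619, 2024.
\bibitem{JR13} B.~Jourdain and J.~Reygner, {\it Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation}, Stoch. Partial Differ. Equ. Anal. Comput., 1 (2013).
\bibitem{KS91} I.~Karatzas and S.~E.~Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
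\bibitem{Kha59} R.~Z.~Khasminskii, {\it On positive solutions of the equation $\mathfrak Au+Vu=0$}, Theory Probab. Appl., 4 (1959).
\bibitem{Lac18} D.~Lacker, {\it On a strong form of propagation of chaos for McKean--Vlasov equations}, Electron. Commun. Probab., 23 (2018).
\bibitem{Ley19} J.~Leygonie, J.~She, A.~Almahairi, S.~Rajeswar, and A.~Courville, {\it Adversarial computation of optimal transport maps}, arXiv:1906.09691, 2019.
\bibitem{LN21} W.~Li and R.~H.~Nochetto, {\it Quantitative stability and error estimates for optimal transport plans}, IMA J. Numer. Anal., 41 (2021).
\bibitem{Loe05} G.~Loeper, {\it On the regularity of the polar factorization for time dependent maps}, Calc. Var. Partial Differential Equations, 22 (2005).
\bibitem{Loe06} G.~Loeper, {\it A fully nonlinear version of the incompressible Euler equations: the semigeostrophic system}, SIAM J. Math. Anal., 38 (2006).
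\bibitem{Min62} G.~J.~Minty, {\it Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962).
\bibitem{OAI26} OpenAI, {\it Sharp one-third stability of Brenier maps}, preprint, github.com/openai/math, 2026.
\bibitem{RZ21} M.~R\"ockner and X.~Zhang, {\it Well-posedness of distribution dependent SDEs with singular drifts}, Bernoulli, 27 (2021).
\bibitem{Shk12} M.~Shkolnikov, {\it Large systems of diffusions interacting through their ranks}, Stochastic Process. Appl., 122 (2012).
\bibitem{Szn91} A.-S.~Sznitman, {\it Topics in propagation of chaos}, in Lecture Notes in Math. 1464, Springer, 1991.
\bibitem{Tre16} D.~Trevisan, {\it Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab., 21 (2016).
\bibitem{Ver81} A.~Yu.~Veretennikov, {\it On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR-Sb., 39 (1981).
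\bibitem{Vil03} C.~Villani, {\it Topics in Optimal Transportation}, American Mathematical Society, 2003.
\end{thebibliography}

\end{document}
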